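\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\{{#1}\}}
\newcommand{\pr}[1]{\mathbf{Pr}[{#1}]}
\newcommand{\prpre}[1]{\mathbf{Pr}_{pre}[{#1}]}
\newcommand{\prpost}[1]{\mathbf{Pr}_{post}[{#1}]}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of the Conversion from Guessing Advantage to Epsilon of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A bound $\delta$ on an attacker's guessing advantage is easier to interpret than the $\epsilon$ of differential privacy. Laud and Pankova gave formulas that turn $\delta$ into $\epsilon$ when the attacker has to approximate all, or at least one, of several independent attributes. Their proof for the second goal cuts the input space into blocks. We obtain both formulas from one short argument, which needs no blocks and covers every monotone Boolean goal. The original statements are false if read literally, so we prove them with corrections, each justified by a counterexample. Our distance parameter is never larger than that of the block argument, and is optimal for equal radii.
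\end{abstract}

\section{Introduction}

Differential privacy (DP) with respect to a metric says that inputs at distance $D$ produce any given output with likelihoods that differ by a factor of at most $e^{\epsilon D}$. If the whole input space has diameter $D$, the attacker's odds on any property therefore change by at most this factor. For a large space, this says little. One would like to pay only for the size of a small neighbourhood of the actual data.

Laud and Pankova~\cite{LP} do this for two goals. In an AND-event (their Theorem~1), the attacker must approximate every attribute. The correct guesses form a small box, which can be compared directly with a larger box. Their main difficulty is the OR-event (their Theorem~2), where one attribute is enough. Correct guesses then stretch across the entire space. The proof in~\cite{LP} covers them by a lattice of boxes, matches correct with incorrect blocks, evaluates two kinds of ratios, sums over the lattice, and distinguishes cases according to the largest ratio. It ends with $n+1$ conditions on $\epsilon$ for $n$ attributes.

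We instead sample the prior using one coin per attribute, in such a way that changing the coins moves the input only a little. One application of Bayes' rule to the coins then proves both theorems, and shows that $n$ of the $n+1$ conditions can be dropped. The complete argument is in Sec.~\ref{sec:proof}. It uses no earlier result.

The theorems of~\cite{LP} cannot be proved exactly as printed. Most importantly, their denominator $a=\max_i a_i$, where $a_i$ are the neighbourhood radii, is too small already on a three-point space. The derivation for OR-events in~\cite{LP} actually uses $2a$. We prove the formulas with $\max_i(a_i+r_i)\leq 2a$, where $r_i$ are the guessing precisions, and with $a$ itself in several natural cases. All differences from the printed statements are listed in Sec.~\ref{sec:compare}.

\section{Related Work}

Differential privacy~\cite{Dwork} was studied for general metrics in~\cite{CABP,ABCP}, where prior and posterior are already compared on sets of bounded diameter. Lee and Clifton~\cite{LC} proposed choosing $\epsilon$ by such a comparison. The closest work is~\cite{LP}, from which we take the problem, the formulas, and the idea of a freely chosen neighbourhood. We refer throughout to its 2019 text, and have not compared it with the later conference version~\cite{PL}.

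More recent Bayesian interpretations of DP include~\cite{BG,PR}. Swanberg et al.~\cite{SAHBS} bound an attacker's successes on independent records by Bernoulli variables, under standard DP. Margaryan and Gupta~\cite{MG} bound reconstruction for priors supported in a ball. In the problem considered here, the guarantee weakens with distance, and both the prior and the correct guesses extend beyond the ball. We know of no proof of the OR-bound in this setting other than the block argument.

Both ingredients of our proof are known. Writing a random variable as a coin that selects between two random values is a \emph{Bernoulli decomposition}, which goes back to Kolmogorov; see Aizenman et al.~\cite{AGKW}. Averaging the DP inequality over a coupling of bounded displacement underlies the Wasserstein mechanism of Song et al.~\cite{SWC} and a theorem of Kawamoto and Murakami~\cite[Theorem~2]{KM}. Our contribution is to apply them with coins that have no effect outside the chosen neighbourhoods.

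\section{Guessing Advantage for Monotone Goals}

\subsection{Definitions}\label{sec:def}

Let $X=X_1\times\cdots\times X_n$ be a product of separable metric spaces, with distance $d(x,x')=\max_i d(x_i,x'_i)$. Let $R_i\leq\infty$ be the diameter of $X_i$.

\begin{definition}[Differential privacy]
A mechanism $\M$ is $\epsilon$-DP if
\[\pr{\M(x)\in T}\leq e^{\epsilon d(x,x')}\cdot\pr{\M(x')\in T}\]
for all $x,x'\in X$ and all measurable sets $T$ of outputs.
\end{definition}

The attacker's prior, which includes any side knowledge, is a product distribution $\mathbf{Pr}_{pre}=\mu=\mu_1\times\cdots\times\mu_n$. An output $y$ has a likelihood $L(x)=f_Y(y\,|\,x)$ with $0<\int L\,d\mu<\infty$. As in~\cite{LP}, we use DP in the pointwise form
\begin{equation}\label{eq:dp}
L(x)\leq e^{\epsilon d(x,x')}\cdot L(x')\enspace.
\end{equation}
The posterior of $X'\subseteq X$ is $\prpost{X'}=\int_{X'}L\,d\mu\,/\int_X L\,d\mu$.\footnote{Densities can be avoided. The function $L(x)=\pr{\M(x)\in T}$ satisfies~(\ref{eq:dp}) by definition. If the posterior is at most $b$ given any $T$ of positive probability, then it is at most $b$ given almost every $y$: consider the set $T$ of outputs where it exceeds $b$.}

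\begin{definition}[Guessing advantage]
The advantage of guessing $X'$ is at most $\delta\geq 0$ if $\prpost{X'}\leq\prpre{X'}+\delta$ for every output.
\end{definition}

Fix the actual data $t\in X$, precisions $r_i\geq 0$, and any radii $a_i\geq r_i$. Let $A_i\subseteq B_i$ be the closed balls around $t_i$ with radii $r_i$ and $a_i$, and let $B=\prod_i B_i$. Put
\[p_i=\mu_i(A_i)\enspace,\qquad q_i=\mu_i(B_i)\enspace,\]
and assume $q_i>0$. These numbers are called $g_i(r_i)$ and $g_i(a_i)$ in~\cite{LP}. Let $h(x)\in\set{0,1}^n$ record the attributes that $x$ gets right: $h_i(x)=1$ iff $x_i\in A_i$.

\begin{definition}[Monotone goal]
A monotone goal is a set of the form $X'=\set{x\ |\ \varphi(h(x))=1}$, where $\varphi:\set{0,1}^n\to\set{0,1}$ is nondecreasing in each argument.
\end{definition}

Finally, fix any $D>0$ such that
\begin{equation}\label{eq:D}
D\geq\max_i\,\min(a_i+r_i,\,R_i)\enspace.
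\end{equation}
By the triangle inequality, every point of $A_i$ is within $D$ of every point of $B_i$.

\subsection{From Coins to Epsilon}\label{sec:proof}

Let $X'$ be a monotone goal. For each $i$, draw the following, all independently:
\begin{itemize}
\item a value $W_i$ from $\mu_i$;
\item a hit $U_i^1$ from $\mu_i(\cdot\,|\,A_i)$ and a near miss $U_i^0$ from $\mu_i(\cdot\,|\,B_i\setminus A_i)$;
\item a coin $\xi_i\in\set{0,1}$ with $\pr{\xi_i=1}=p_i/q_i$.
\end{itemize}
Let $s,s'$ range over the values that $\xi=(\xi_1,\ldots,\xi_n)$ takes with positive probability, so that a draw conditioned on a null set is never needed. Define $Z^s\in X$ by
\[Z^s_i=\begin{cases}U_i^{s_i}&\text{if } W_i\in B_i\enspace,\\ W_i&\text{otherwise}\enspace.\end{cases}\]
These points have three properties.
\begin{enumerate}
\item[(a)] \emph{$Z^{\xi}$ has distribution $\mu$.} Indeed, $U_i^{\xi_i}$ has distribution $\mu_i(\cdot\,|\,B_i)$, so substituting it for $W_i$ when $W_i\in B_i$ preserves $\mu_i$. The coordinates are independent.
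\item[(b)] \emph{$d(Z^s,Z^{s'})\leq D$.} Where the two points differ, one has $U_i^1\in A_i$ and the other has $U_i^0\in B_i$.
\item[(c)] \emph{If $Z^s\in X'$, then $\varphi(s)=1$.} We can have $Z^s_i\in A_i$ only if $s_i=1$, so $h(Z^s)\leq s$, and $\varphi$ is monotone.
\end{enumerate}

Let $\theta=\pr{\varphi(\xi)=1}$, $\ell(s)=\E[L(Z^s)]$, and $m=\min_s\ell(s)$. By~(b) and~(\ref{eq:dp}), we have $m\leq\ell(s)\leq e^{\epsilon D}m$ for all $s$. Hence
\[N_1:=\E[\ell(\xi)\varphi(\xi)]\leq e^{\epsilon D}m\,\theta\enspace,\qquad
N_0:=\E[\ell(\xi)(1-\varphi(\xi))]\geq m\,(1-\theta)\enspace.\]
The coins are independent of the other draws, so (a) gives $\int_X L\,d\mu=N_1+N_0$, and in particular $0<m<\infty$. Likewise, (a) and (c) give $\int_{X'}L\,d\mu\leq N_1$. Therefore
\begin{equation}\label{eq:post}
\prpost{X'}\leq\frac{N_1}{N_1+N_0}\leq\frac{e^{\epsilon D}\theta}{e^{\epsilon D}\theta+1-\theta}\enspace.
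\end{equation}
Solving for $\epsilon$ completes the proof of the following theorem.

\begin{theorem}\label{thm:main}
Let the attributes be independent, let $X'$ be a monotone goal given by $\varphi$, and let $P=\prpre{X'}$. Let $\theta$ be the probability that $\varphi=1$ on independent bits with means $p_i/q_i$, and let $D$ satisfy~(\ref{eq:D}). Then every output of an $\epsilon$-DP mechanism satisfies~(\ref{eq:post}). In particular, if $0<\theta<1$ and $P+\delta<1$, the advantage of guessing $X'$ is at most $\delta$ whenever
\begin{equation}\label{eq:eps}
\epsilon\leq-\frac1D\ln\left(\frac{\theta}{1-\theta}\cdot\Bigl(\frac{1}{\delta+P}-1\Bigr)\right)\enspace.
\end{equation}
\end{theorem}

If $P+\delta\geq1$, no condition on $\epsilon$ is needed. From now on, let $P+\delta<1$.

\section{Instantiation to the Goals of Laud and Pankova}

\subsection{AND-events}

For a conjunction, $P=\prod_i p_i$ and $\theta=\prod_i p_i/\prod_i q_i$. Substitution into~(\ref{eq:eps}) gives the formula of~\cite[Theorem~1]{LP}, with denominator $D$.

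\begin{theorem}\label{thm:and}
In the setting of Theorem~\ref{thm:main}, let $X'=\set{x\ |\ \bigwedge_i d(x_i,t_i)\leq r_i}$ and $0<\prod_i p_i<\prod_i q_i$. The advantage of guessing $X'$ is at most $\delta$ whenever
\[\epsilon\leq-\frac1D\ln\left(\frac{\prod_i p_i}{\prod_i q_i-\prod_i p_i}\cdot\Bigl(\frac{1}{\delta+\prod_i p_i}-1\Bigr)\right)\enspace.\]
\end{theorem}

\subsection{OR-events}

For a disjunction, $P=1-\prod_i(1-p_i)$ and $\theta=1-\prod_i(1-p_i/q_i)$. Thus $\theta/(1-\theta)=P_0/Q_0$, where
\[Q_0=\prod_i(q_i-p_i)=\mu(B\setminus X')\enspace,\qquad P_0=\prod_i q_i-Q_0=\mu(B\cap X')\enspace.\]
The right-hand side of~(\ref{eq:eps}) increases with $P$, and $P_0\leq P$. This gives a strengthening of the corrected form of~\cite[Theorem~2]{LP}.

\begin{theorem}\label{thm:or}
In the setting of Theorem~\ref{thm:main}, let $X'=\set{x\ |\ \bigvee_i d(x_i,t_i)\leq r_i}$ and $P_0,Q_0>0$. The advantage of guessing $X'$ is at most $\delta$ whenever
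\[\epsilon\leq\epsilon_*:=-\frac1D\ln\left(\frac{P_0}{Q_0}\cdot\Bigl(\frac{1}{\delta+P}-1\Bigr)\right)\enspace.\]
In particular, as $\epsilon_0\leq\epsilon_*$, this holds whenever $\epsilon\leq\min(\epsilon_0,\ldots,\epsilon_n)$, where
\begin{align*}
\epsilon_0&=-\frac1D\ln\left(\frac{P_0}{Q_0}\cdot\Bigl(\frac{1}{\delta+P_0}-1\Bigr)\right)\enspace,\\
\epsilon_k&=-\frac1D\ln\left(\frac{p_k}{q_k-p_k}\cdot\Bigl(\frac{1}{\delta+p_k}-1\Bigr)\right)\qquad(1\leq k\leq n)\enspace.
\end{align*}
\end{theorem}

\subsection{Relation to the Printed Statements}\label{sec:compare}

Let $a=\max_i a_i$. Our statements depart from the wording of~\cite{LP} in four ways.
\begin{enumerate}
\item \emph{Distance.} The printed denominator is $a$, which fails in general (Sec.~\ref{sec:exdist}). The value $2a$, used in the derivation in~\cite[Sec.~4.3]{LP}, always satisfies~(\ref{eq:D}).
\item \emph{Weight of near misses.} The printed $\epsilon_0$ writes $Q_0$ as $\prod_i g(a_i-1)$, where $g(z)$ is the weight of a ball of radius $z$ and the precisions are scaled to $1$. In the derivation, this product stands for $\mu(B\setminus X')$, which is what we use. The literal reading fails (Sec.~\ref{sec:exdisc}).
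\item \emph{Independence.} The printed assumption is pairwise independence. The products in the formulas require mutual independence (Sec.~\ref{sec:exdisc}).
\item \emph{Direction.} Advantage is defined in~\cite{LP} with an absolute value, but the two theorems give only the condition for an increase. A decrease is treated there separately, by a second condition and a restricted search space. We recover this in App.~\ref{app:two}, and show that the first condition alone is not enough.
\end{enumerate}

\paragraph{When the printed distance is enough.}
If $a_i=R_i$ for all $i$, then $D=a$ satisfies~(\ref{eq:D}).

We may also take $D=a$ if the attributes are real and each $\mu_i$, restricted to $B_i$, is symmetric about $t_i$. The proof never uses independence between $U_i^0$ and $U_i^1$. So replace them by $t_i+\sigma_i|U_i^0-t_i|$ and $t_i+\sigma_i|U_i^1-t_i|$, with one fresh uniform sign $\sigma_i$. By symmetry, each keeps its distribution. Their distance is now at most $a_i$, so (b) holds with $D=a$. This covers a normal prior centred at $t_i$, and a uniform prior on an interval containing $[t_i-a_i,t_i+a_i]$. In the uniform case with $r_i=1$, we also have $q_i-p_i=g_i(a_i-1)$, so both printed formulas are recovered without change.

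For AND-events with any product prior, the printed formula is correct on average over the noise (App.~\ref{app:mean}).

\section{Examples}

All examples use the mechanism $\M_S(x)=d(x,S)+\eta$, where $S\subseteq X$ is nonempty and $\eta$ is Laplace noise of scale $1/\epsilon$. It is $\epsilon$-DP because $d(\cdot,S)$ is $1$-Lipschitz. For any output $y\leq0$, its likelihood is proportional to $e^{-\epsilon d(x,S)}$.

\subsection{The printed distance is too small}\label{sec:exdist}

Let a single real attribute take the values $0,1,3$ with probabilities $\frac14,\frac14,\frac12$. Take $t=1$, $r=1$, $a=2$, and $\delta=\frac3{10}$. Then $X'=\set{0,1}$, $g(1)=\frac12$, and $g(2)=1$. Maximizing over the centre of the ball, as in~\cite[Theorem~2]{LP}, does not change these weights. Both printed theorems allow $\epsilon=-\frac12\ln\frac14=\ln2$. However, for $\M_{\set0}$ and $y\leq0$,
\[\prpost{X'}=\frac{\frac14+\frac18}{\frac14+\frac18+\frac1{16}}=\frac67>\frac45=\prpre{X'}+\delta\enspace.\]
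On the actual input, such an output has probability $\frac14$.

\subsection{The corrected bound is sharp}

Let $r_i=r<a=a_i$ for all $i$. Fix any $0<p_i<q_i\leq1$ and any nonconstant monotone $\varphi$. Take $X_i=\set{-r,0,a,H}$ with $H>a$, and $t_i=0$. Give the values $-r,a,H$ the weights $p_i$, $q_i-p_i$, $1-q_i$. (Moving an arbitrarily small weight from $-r$ to $0$ gives $t$ positive probability, with an arbitrarily small effect on the result.)

Use $\M_S$ with $S=X'\cap\set{-r,a}^n$, and let $y\leq 0$. Up to a common factor, the likelihood is $1$ on $S$ and $e^{-\epsilon(a+r)}$ on the rest of $\set{-r,a}^n$. It is at most $e^{-\epsilon(H-a)}$ if some coordinate is $H$. As $H\to\infty$,
\[\prpost{X'}\longrightarrow\frac{\theta}{\theta+(1-\theta)e^{-\epsilon(a+r)}}\enspace,\]
which is the bound~(\ref{eq:post}) with $D=a+r$. Hence, given only $\varphi$, $r$, $a$ and the weights $p_i,q_i$, no $\epsilon$ exceeding~(\ref{eq:eps}) with this $D$ guarantees advantage at most $\delta$.

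\subsection{Categorical data}\label{sec:exdisc}

In the next two examples $a_i=R_i$, so the distance is not at issue.

\paragraph{Weight of near misses.}
Take two independent attributes, each uniform on four values at mutual distance $2$. Let $r_i=1$, $a_i=2$, and $\delta=\frac1{20}$. Here $g(a_i-1)=\frac14$, whereas $q_i-p_i=\frac34$. Read literally, the printed OR-formulas give $e^{2\epsilon_0}=\frac{79}{15}$ and $e^{2\epsilon_1}=e^{2\epsilon_2}=\frac97$. With $e^{2\epsilon}=\frac97$, the mechanism $\M_{X'}$ raises the probability of $X'$ from $\frac7{16}$ to $\frac12$. The advantage is $\frac1{16}>\delta$.

\paragraph{Pairwise independence.}
Take three bits, uniform on $\set{000,011,101,110}$. Let $t=000$, $r_i=\frac12$, $a_i=1$, and $\delta=\frac18$. The printed AND-formula allows $e^\epsilon=\frac73$. Then $\M_{X'}$ raises the probability of $X'=\set{t}$ from $\frac14$ to $\frac7{16}$. The advantage is $\frac3{16}>\delta$.

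\section{Conclusion}

The conversions for AND-events and OR-events are two cases of one inequality about $n$ coins. The attacker's goal enters only through its monotonicity and the two numbers $P$ and $\theta$. The same formula thus applies to thresholds and to disjunctions of overlapping conjunctions. The argument concerns pure DP; we have not addressed the mechanism-specific results of~\cite{LP} on approximate DP.

\appendix

\section{Bounding the Change in Both Directions}\label{app:two}

Condition~(\ref{eq:eps}) alone does not bound a decrease by $\delta$. Take one bit with $X'=\set0$, $P=\frac45$, $a=R=D=1$, and $\delta=\frac3{20}$. The condition allows $e^\epsilon=\frac{19}4$, and $\M_{\set1}$ then lowers the probability of $X'$ to $\frac{16}{35}<P-\delta$.

Following~\cite[Sec.~4.1]{LP}, restrict the search space to $B$. This is no restriction if all $a_i=R_i$. Let $0<\theta<1$, and run Sec.~\ref{sec:proof} with the product prior $\mu(\cdot\,|\,B)$. Now $h(Z^s)=s$, so the prior averages of $L$ over $B\cap X'$ and over $B\setminus X'$ are $N_1/\theta$ and $N_0/(1-\theta)$. Both lie in $[m,e^{\epsilon D}m]$. The odds of $X'$ thus change by a factor in $[e^{-\epsilon D},e^{\epsilon D}]$.

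This remains true if the two parts of $B$ are rescaled to any positive total weights $\pi$ and $1-\pi$. The choice in~\cite{LP} is $\pi=P$. Solving for $\epsilon$ in each direction, we get $|\prpost{X'}-\pi|\leq\delta$ whenever
\[e^{\epsilon D}\leq1+\frac{\delta}{\pi(1-\pi-\delta)}\qquad\text{and}\qquad e^{\epsilon D}\leq1+\frac{\delta}{(1-\pi)(\pi-\delta)}\enspace,\]
where a condition with a nonpositive denominator is omitted. These are the two conditions of~\cite[Sec.~3.2]{LP}. For $\pi\leq\frac12$, the first implies the second. For $\pi=P$, the first follows from~(\ref{eq:eps}), since (a) and (c) give $P\leq\theta$.

\section{The Printed AND-formula on Average}\label{app:mean}

Let $X'$ be the AND-event of Theorem~\ref{thm:and}, and let $y$ be drawn from $\M(t)$. Put $C=B\setminus X'$ and $I(y)=\int_{X'}f_Y(y\,|\,x)\,d\mu(x)$, so that $\int I(y)\,dy=P$. Every point of $C$ is within $a=\max_i a_i$ of $t$. By~(\ref{eq:dp}), we have $\int_C f_Y(y\,|\,x)\,d\mu(x)\geq e^{-\epsilon a}\mu(C)f_Y(y\,|\,t)$, and hence
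\[\prpost{X'}\leq\frac{u(y)}{1+u(y)}\enspace,\qquad\text{where}\quad u(y)=\frac{e^{\epsilon a}I(y)}{\mu(C)f_Y(y\,|\,t)}\enspace.\]
The mean of $u(y)$ is at most $e^{\epsilon a}P/\mu(C)=e^{\epsilon a}\theta/(1-\theta)$. As $u/(1+u)$ is increasing and concave, Jensen's inequality gives
\[\E_{y\sim\M(t)}\bigl[\prpost{X'}\bigr]\leq\frac{e^{\epsilon a}\theta}{e^{\epsilon a}\theta+1-\theta}\enspace.\]
So the formula of Theorem~\ref{thm:and} with the printed denominator $a$ bounds the expected advantage by $\delta$.

\end{document}
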